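# On the Sparsity Selected by Infinite Gradients in Variational Autoencoders with Analytic Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sending the decoder variance of a variational autoencoder (VAE) to zero produces unbounded gradients. These have been defended as the price of reconstructing the training data with the fewest latent dimensions. We determine what this limit selects for a finite training set that can be fit exactly, an analytic decoder of at most exponential growth with bounded parameters, and bounded encoder means. Global minimizers minimize a linear programming relaxation of the dimension count, in which flat decoder directions are charged a fractional price. If the data are sampled from a density on an $r$-dimensional manifold that the decoder can parameterize with $r$ coordinates, exactly $r$ dimensions survive once $n>(D+1)P$. Here $n$ is the sample size, $P$ is the number of decoder parameters, and $D$ bounds the decoder's order of vanishing. For polynomial decoders of large degree $D$, with fixed latent and ambient dimensions, this threshold has the right order. From a constant sample size up to a constant multiple of $DP$, no dimension is pruned at all. Infinite gradients therefore need not yield sparse representations, even with far more samples than parameters.

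## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be training samples, which we think of as lying on an $r$-dimensional manifold. A Gaussian VAE [Kingma and Welling, 2014, Rezende et al., 2014] has a standard normal prior on $z\in\mathbb R^\kappa$, a decoder $\mathcal N(f(z;\theta),\gamma I)$, and a posterior $\mathcal N(m_i,\mathrm{diag}[\sigma_i]^2)$ for each sample. Up to constants its loss is $d\log\gamma+E_\gamma$, where

$$
E_\gamma=\frac1n\sum_{i=1}^n\Big\{\frac1\gamma\,\mathbb E\big\|x_i-f(m_i+\sigma_i\odot\varepsilon;\theta)\big\|^2+\sum_{j=1}^\kappa\big(m_{ij}^2+\sigma_{ij}^2-1-\log\sigma_{ij}^2\big)\Big\}\tag{1}
$$

and $\varepsilon\sim\mathcal N(0,I)$. We write $M\in\mathbb R^{\kappa\times n}$ for the matrix with columns $m_i$.

Dai, Wenliang and Wipf [2021] call $(\theta,M)$ an *optimal sparse representation* if it reconstructs the training set exactly and $M$ has as few nonzero rows as the decoder family allows. They prove that autoencoder penalties with bounded gradients cannot guarantee such a representation. They also argue that the VAE can attain one as $\gamma\to0$, and that its unbounded gradients should be tolerated for this reason.

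The second claim rests on a count from Dai and Wipf [2019]. An informative dimension needs $\sigma_{ij}^2\asymp\gamma$ and so costs $\log(1/\gamma)$, while an unused dimension costs nothing. This count presumes that the decoder has a nonzero slope in each informative direction. But the decoder is also being optimized, and it gains by becoming flat at the training codes. *So what does the limit $\gamma\to0$ minimize, and when is the result sparse?*

Our answer has three parts, all for bounded decoder parameters and encoder means. Section 2 identifies the limiting objective for analytic decoders as a fractional covering number. Section 3 proves that, for realizable manifold data, enough samples force an optimal sparse representation. It then shows that for polynomial decoders the required sample size is sharp up to a constant factor. Section 4 drops the sampling assumption. For example, with polynomial decoders of large enough degree and coefficient bound, every set of $3^\kappa$ distinct points activates all $\kappa$ dimensions at every sample, although one dimension suffices.

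Earlier guarantees concern other settings. Zheng et al. [2022] prove that global minima recover the manifold dimension for the population loss with Lipschitz networks. Lu et al. [2025] study that loss on unions of manifolds, and Wipf [2023] treats decoders that are linear in $z$. On the negative side, Dai et al. [2018] show that an arbitrarily complex decoder can memorize a finite sample with a single dimension. The failure found here goes in the opposite direction. Koehler et al. [2022] construct sequences with superfluous dimensions whose loss tends to $-\infty$, but those sequences need not be optimal at any given $\gamma$. Our statements cover the global minimizers at each $\gamma$.

## 2 Fractional Sparsity via Unbounded VAE Gradients

### 2.1 Setting

Except in Proposition 7, we assume the following.

- The decoder $f$ is real analytic on $\mathbb R^\kappa\times\Omega$, where $\Omega\subset\mathbb R^P$ is open, and $\theta$ ranges over a compact set $\Theta\subset\Omega$.
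- For each multi-index $\alpha$, $\sup_{\theta\in\Theta}\|\partial^\alpha f(z;\theta)\|\le C_\alpha e^{C_\alpha\|z\|}$. The symbol $\partial^\alpha$ always refers to derivatives in $z$.
- The means $m_i$ range over a box $[-b,b]^\kappa$ with $b\ge1$. The $\sigma_{ij}>0$ are unrestricted.
- There is at least one *fit*, meaning an admissible $(\theta,M)$ with $f(m_i;\theta)=x_i$ for all $i$.

The first two conditions hold for polynomials with bounded coefficients. They also hold for feedforward networks with bounded weights and tanh, logistic, softplus or GELU activations.

### 2.2 The Quantity that the VAE Minimizes

**Definition 1** *A **cover** of $f(\cdot;\theta)$ at $z$ is a vector $a\in[0,\infty)^\kappa$ such that $a\cdot\alpha\ge1$ for every $\alpha\ne0$ with $\partial^\alpha f(z;\theta)\neq0$. The **fractional dimension** $\nu(z;\theta)$ is the minimum of $\sum_ja_j$ over all covers. We set*

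$$
\lambda^*=\min_{\text{fits }(\theta,M)}\ \frac1n\sum_{i=1}^n\nu(m_i;\theta).
$$

**Definition 2** *A sequence of VAE parameters with $\gamma\to0$ is **nearly optimal** if $E_\gamma-\min E_\gamma$ stays bounded. A **limit solution** $(\theta,M,a)$ is a limit of $\big(\theta,M,(\log\sigma_{ij}^2/\log\gamma)_{ij}\big)$ along such a sequence. Dimension $j$ is **active** at sample $i$ if $a_{ij}>0$ and row $j$ of $M$ is nonzero. It is **retained** if it is active at some sample.*

Sequences of global minimizers are nearly optimal. A retained dimension is informative in both senses used by Dai et al. [2021]: its means are not all zero, and some posterior variance tends to zero.

**Theorem 3** *In the setting of Section 2.1, the minimum defining $\lambda^*$ is attained, and the following hold.*

*(a) $\min E_\gamma=\lambda^*\log(1/\gamma)+O(1)$ as $\gamma\to0$.*

*(b) Every nearly optimal sequence has a subsequence that converges to a limit solution. The limit solutions are exactly the triples in which $(\theta,M)$ is a fit, each $a_i$ is a cover at $m_i$, and $\frac1n\sum_{i,j}a_{ij}=\lambda^*$.*

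*(c) If the decoder of a limit solution does not depend on $z_j$, then every $\sigma_{ij}$ stays bounded away from zero along the corresponding sequence.*

**Remark 1** A cover with entries in $\{0,1\}$ marks a set of coordinates that, once fixed, hold the decoder output constant. Minimizing over such covers gives the usual count of informative dimensions. The VAE minimizes the linear programming relaxation of this count. For an affine decoder the two agree. For $z_1^k$ at the origin, $\nu=1/k$. For $z_1z_2+z_2z_3+z_1z_3$ at the origin, fixing two coordinates suffices, but the optimal cover is $(\frac12,\frac12,\frac12)$ and uses all three.

**Remark 2** The optimal full loss is $(d-\lambda^*)\log\gamma+O(1)$. With weight $\beta$ on the KL term, the loss is $d\log\gamma+\beta E_{\beta\gamma}$, whose minimum is $(d-\beta\lambda^*)\log\gamma+O(1)$. So the critical weight $d/r$ of Dai et al. [2021, Section 2.3] becomes $d/\lambda^*$.

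**Remark 3** The number $1/\nu$ is the classical Newton distance, which governs the asymptotics of integrals under a nondegeneracy condition [Varchenko, 1976]. Fractional coefficients of this kind are central to singular learning theory [Watanabe, 2009]. Bhattacharya et al. [2020] study them for mean-field bounds in normal-crossing coordinates. Theorem 3 needs neither nondegeneracy nor a change of coordinates, and it lets the decoder vary with $\gamma$.

## 3 When Does the VAE Find an Optimal Sparse Representation?

### 3.1 Exact Pruning from Enough Samples

Call an integer $D\geq1$ an *order bound* if the following holds for all $\theta\in\Theta$, $z\in[-b,b]^\kappa$ and sets $J$ of coordinates. Whenever $f(\cdot;\theta)$ is nonconstant on the slice through $z$ in the directions $J$, some derivative in those directions, of order between $1$ and $D$, is nonzero at $z$.

For polynomials the degree is an order bound. In general one always exists, because the ring of functions analytic near a closed cube is Noetherian [Frisch, 1967]. Indeed, cover $[-b,b]^\kappa\times\Theta$ by finitely many cubes in the domain of $f$. On each cube, finitely many of the derivatives of positive order in the directions $J$ generate all the others.

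**Theorem 4** *In the setting of Section 2.1, let $D$ be an order bound. Let the $x_i$ be independent samples from a measure $\mu$ that has a density on a countable union of $C^1$ submanifolds of dimension $r\ge1$. Suppose that some decoder in the family depends on only $r$ coordinates and maps $[-b,b]^\kappa$ onto a set of full $\mu$-measure. If*

$$
n>(D+1)P,
$$

*then almost surely no fit has fewer than $r$ nonzero rows, and every limit solution satisfies the following.*

*(a) Its decoder depends on exactly $r$ coordinates, and these are the retained dimensions. The posterior variances of all other dimensions stay bounded away from zero.*

*(b) At all but at most $P$ samples, $a_{ij}=1$ for every retained $j$.*

*Setting the unused rows of $M$ to zero therefore gives an optimal sparse representation.*

### 3.2 On the Impossibility of Using Fewer Samples

One might expect $n\gg P$ to suffice, since the decoder can then memorize only a negligible fraction of the data. The next result shows that the factor $D$ is necessary. Let $\mathrm{Poly}(D,R)$ be the family of polynomial maps $\mathbb R^\kappa\to\mathbb R^d$ of degree at most $D$ with coefficients in $[-R,R]$. It has $P=d\binom{D+\kappa}{\kappa}$ parameters.

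**Theorem 5** *Fix $\kappa>r\ge1$ and a polynomial map $f^\circ:\mathbb R^r\to\mathbb R^d$ whose Jacobian has rank $r$ somewhere. Let $x_i=f^\circ(u_i)$, where the $u_i$ are independent with a common density on $[-1,1]^r$. Use the family $\mathrm{Poly}(D,R)$, where $D\ge D_0(\kappa,f^\circ)$ and $R\ge R_0(D,\kappa,f^\circ)$. Then a fit with at most $r$ nonzero rows exists, and almost surely the following hold.*

*(a) If $n_0(\kappa)\le n\le D^{\kappa+1}/\big(8(20\kappa)^\kappa\big)$, every limit solution retains all $\kappa$ dimensions.*

*(b) If $n>(D+1)P$, every limit solution retains exactly $r$ dimensions.*

For fixed $\kappa$ and $d$, both thresholds have order $D^{\kappa+1}\asymp DP$. The VAE thus passes from pruning nothing to pruning optimally within a constant factor in $n$. Part (a) applies even to data sampled from a line segment.

### 3.3 High-Level Intuition Behind Theorems 4 and 5

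First consider nine distinct samples and a polynomial decoder of large degree $D$. With one latent coordinate, the derivative has fewer than $D$ zeros to share among nine codes. Each code can be flat to order about $D/9$, so $\nu\approx9/D$. With the codes on a $3\times3$ grid, each can be flat to order about $D/3$ in both directions, so $\nu\approx6/D$. Two dimensions are cheaper than one.

Now let $n$ be much larger than $P$. Using all $\kappa$ dimensions, the decoder can still place a number of samples proportional to $P$ at flat points, saving a constant on each. The other samples keep their $r$-dimensional codes. They need one further coordinate to keep them apart from the memorized samples. The decoder can be flat to order $D/2$ in that coordinate, so it costs only $2/D$ per sample. This trade is profitable until $n/D$ reaches the order of $P$. The proof of Theorem 4 shows that no analytic family offers a better trade.

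## 4 Failure of Pruning without Sampling Assumptions

In the overparameterized regime, the extra dimensions are active at nearly every sample, whatever the data.

**Theorem 6** *Let $x_1,\dots,x_n$ be any $n\ge2$ distinct points. Use the family $\mathrm{Poly}(D,R)$, with $R$ sufficiently large in terms of the data, $D$ and $\kappa$. Let $\bar s$ be the average number of active dimensions per sample in a limit solution. The following hold uniformly over data sets and limit solutions.*

*(a) If $n=q^\kappa$ for an integer $q\ge3$ and $D\ge D_0(q,\kappa)$, then $\bar s=\kappa$.*

*(b) If $\kappa$ is fixed, $n\to\infty$ and $n/D^\kappa\to0$, then $\bar s\to\kappa$.*

*(c) If $\kappa\ge\log_3n$, $n\to\infty$ and $D/\log n\to\infty$, then $\bar s\ge(1-o(1))\log_3n$.*

By comparison, for large $R$ one dimension gives an exact fit whenever $D\ge n-1$ or the data are collinear.

The preference for flat decoders does not depend on smoothness, as the following example shows.

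**Proposition 7** *Let $d=1$ and let the data be $0,1,\dots,2^\kappa-1$. Let the decoder be a ReLU network with one hidden layer of width $2\kappa$ and all parameters bounded by some $R\ge2^\kappa$. Let the means lie in $[-b,b]^\kappa$ with $b\ge1$. Then one dimension gives an exact fit. However, along any sequence of global minimizers with $\gamma\to0$, fewer than $4\kappa/5$ dimensions $j$ keep $\min_i\sigma_{ij}$ bounded away from zero.*

**Remark 4** These failures come from the stochastic encoder. Compare the deterministic energy

$$
\gamma^{-1}\sum_i\|x_i-f(m_i;\theta)\|^2+\sum_j\log\Big(\gamma+\sum_im_{ij}^2\Big)
$$

on the same compact set. This is a smoothed version of the logarithmic penalty that Dai et al. [2021] associate with the VAE. If the sparsest fit has $t^*$ nonzero rows, its minimum is at most $(\kappa-t^*)\log\gamma+O(1)$. Hence the reconstruction error of minimizers tends to zero. Along minimizers converging to a fit with $t$ nonzero rows, the energy is at least $(\kappa-t)\log\gamma-O(1)$, so $t=t^*$. This energy is therefore optimally sparse in the limit on every example above.

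## 5 Conclusion

Unbounded gradients have been justified by the sparse representations they are expected to produce. For finite training sets and bounded parameters and means, we have shown the following.

- With an analytic decoder, the limit $\gamma\to0$ minimizes a fractional dimension. For realizable manifold data and $n>(D+1)P$, the limiting decoder uses the fewest possible coordinates.
- For polynomial decoders of large degree this sample size is necessary up to a constant factor, at fixed $\kappa$ and $d$. Below it, apart from boundedly small samples, global minimizers retain every latent dimension.

These results concern global optimization as $\gamma\to0$. They do not describe training dynamics, and a small exponent $a_{ij}$ becomes visible only at very small $\gamma$. Theorem 4 does not assert that the unused posteriors converge exactly to the prior. Finally, a particular smooth network may need fewer samples than Theorem 4 requires.

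## 6 Proof of Technical Results

Throughout, $c$ and $C$ denote positive constants that do not depend on $\gamma$.

### 6.1 Proof of Theorem 3

By Dickson's lemma, the multi-indices $\alpha\ne0$ with $\partial^\alpha f(z;\theta)\ne0$ have finitely many minimal elements in the coordinatewise order. These alone determine the covers. The corresponding derivatives remain nonzero near $(z,\theta)$, so $\nu$ is lower semicontinuous. The set of fits is compact, and hence $\lambda^*$ is attained. Truncating the entries of a cover at $1$ gives a cover, so optimal covers lie in $[0,1]^\kappa$.

**Upper bound.** Take a fit with covers $a_i$, and set $\sigma_{ij}^2=\gamma^{a_{ij}}$. Fix $i$ and let $A=\{j:a_{ij}>0\}$. If $A$ is empty, the decoder is constant and there is no reconstruction error. Otherwise, expand $f-x_i$ in the variables $z_A$ about $m_{i,A}$, holding $z_{A^c}$ fixed, with a remainder of order $N\ge1/\min_{j\in A}a_{ij}$.

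Suppose that $\alpha$ is supported in $A$ and $a_i\cdot\alpha<1$. The Taylor coefficient of index $\alpha$ is an analytic function of $z_{A^c}$. It vanishes at $m_{i,A^c}$ with all its derivatives, because $a_i$ is a cover that is zero on $A^c$. So it vanishes identically.

At $z=m_i+\sigma_i\odot\varepsilon$, the other terms and the remainder are bounded by $C\sqrt\gamma\,e^{C\|\varepsilon\|}$. The reconstruction term in (1) is therefore $O(1)$, and

$$
E_\gamma=\Big(\frac1n\sum_{i,j}a_{ij}\Big)\log(1/\gamma)+O(1).\tag{2}
$$

**Lower bound.** Take any sequence with $E_\gamma=O(\log(1/\gamma))$, and pass to a subsequence on which $(\theta,M)\to(\theta^*,M^*)$. Fix $i$. Let $e_i$ be the $i$-th summand in (1), and let $\rho$ be its reconstruction term, including the factor $1/\gamma$. Put

$$
\tau_j=\min(\sigma_{ij},1),\qquad T=1+\rho+\|\sigma_i\|^2.
$$

Since $v-1-\log v\ge v/2-1$ for $v>0$, we have $T=O(\log(1/\gamma))$.

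We claim that if $\partial^\alpha(f-x_i)(m_i^*;\theta^*)\ne0$, where $\alpha=0$ is allowed, then eventually

$$
\tau^{2\alpha}\le C\gamma T^{\kappa+1}.\tag{3}
$$

Choose a component $\varphi$ of $f-x_i$ with $|\partial^\alpha\varphi|\ge c$ near $(m_i^*,\theta^*)$. Let $h=\delta\tau$ for a small fixed $\delta>0$. For $z\in m_i+\prod_j[0,h_j]$, the mean value theorem shows that the mixed forward difference of $\varphi$ at $z$, of order $\alpha$ and with steps $h$, has absolute value at least $ch^\alpha$. Hence

$$
h^{2\alpha}\le C\sum_{0\le\beta\le\alpha}\varphi(z+\beta\odot h)^2.
$$

Integrate over $z$. On all the boxes involved, the posterior density is at least $c/\prod_j\sigma_{ij}$. This gives $\gamma\rho\ge c\,\tau^{2\alpha}\prod_j(\tau_j/\sigma_{ij})$, which implies (3).

The right side of (3) tends to zero, so the case $\alpha=0$ cannot occur. Thus $(\theta^*,M^*)$ is a fit. Now apply (3) to the finitely many minimal $\alpha$, with a common constant $C$, and put

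$$
\Lambda=-\log(C\gamma T^{\kappa+1})\sim\log(1/\gamma).
$$

The vector $(-\log\tau_j^2/\Lambda)_j$ is then a cover at $(m_i^*,\theta^*)$. It remains a cover if we zero its entries outside the set $J$ of coordinates on which $f(\cdot;\theta^*)$ depends. Since $T-C\log T$ is bounded below,

$$
\begin{aligned}
e_i&\ge T-1-\kappa-\kappa\log T-\sum_j\log\tau_j^2\\
&\ge\nu(m_i^*;\theta^*)\log(1/\gamma)-\sum_{j\notin J}\log\tau_j^2-C.
\end{aligned}\tag{4}
$$

Every sequence of minimizers has a subsequence satisfying (4). Together with (2), this proves (a). Averaging (4) over $i$ along a nearly optimal sequence proves (c).

Along a nearly optimal sequence, the first line of (4) bounds the exponents $\log\tau_j^2/\log\gamma$, so they converge on a subsequence. The exponents of $\sigma_{ij}^2$ have the same limits, because $\sigma_{ij}^2\le T$. These limits are covers, since the set of covers is closed. Their average sum is at most $\lambda^*$ by the first line of (4), and therefore equals $\lambda^*$. Conversely, (2) realizes every such triple. This proves (b). ∎

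### 6.2 Proof of Theorem 4

We use the Sard–Federer theorem [Federer, 1969, 3.4.3]: a $C^\infty$ map sends the set where its differential has rank at most $t$ to a set of Hausdorff dimension at most $t$. Parameter counting for generic data is a familiar device; see, for example, Sontag [1997].

Suppose that $f(z_i;\theta)=x_i$ for all $i$. Let $A_i=\{j:\partial_jf(z_i;\theta)\ne0\}$, and let $S_i$ be the slice through $z_i$ obtained by fixing the coordinates in $A_i$. Every cover is at least $1$ on $A_i$, so $\nu(z_i;\theta)\ge|A_i|$.

Call $i$ *special* if $|A_i|=r$ and $f(\cdot;\theta)$ is constant on $S_i$, although it depends on some coordinate outside $A_i$. Put $\delta_i=1$ for special $i$, and $\delta_i=\max(r-|A_i|,0)$ otherwise.

**Lemma 8** *Let $f$ be analytic on $\mathbb R^\kappa\times\Omega$ with $\Omega\subset\mathbb R^P$ open. Let the $x_i$ be independent samples from a density on a countable union of $r$-dimensional $C^1$ submanifolds. Almost surely, whenever $\theta\in\Omega$ and $f(z_i;\theta)=x_i$ for all $i$, we have $\sum_i\delta_i\le P$. In particular, $\sum_i\nu(z_i;\theta)\ge nr-P$.*

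*Proof.* Let $i$ be special and write $A=A_i$. By analyticity, some component $f_\ell$ has $\partial^\beta f_\ell(z_i;\theta)\ne0$ with $\beta_{A^c}\ne0$. Choose $\ell$ and $\beta$ with $|\beta_A|$ minimal. Since $f$ is constant on $S_i$, there is $j\in A$ with $\beta_j\ge1$. Let $G_i$ be the derivative of $f_\ell$ obtained by lowering $\beta_j$ by one. By minimality, $G_i$ vanishes at $(z_i,\theta)$, and its $z$-gradient there is nonzero and supported in $A$. Therefore $D_zf(z_i;\theta)$ has rank at most $r-1$ on the kernel of this gradient.

Let $I=\{i:\delta_i>0\}$, which we may assume is nonempty. Consider the tuples $(\theta',(z_i')_{i\in I})$ that satisfy $G_i(z_i';\theta')=0$ and $\nabla_zG_i(z_i';\theta')\ne0$ for every special $i$. They form a smooth manifold containing our tuple. Map this manifold to $(\mathbb R^d)^I$ by $(f(z_i';\theta'))_{i\in I}$.

At our tuple, the tangent vectors with no $\theta'$ component form a subspace of codimension at most $P$. On that subspace the differential has rank at most $\sum_{i\in I}(r-\delta_i)$. So its full rank is at most $P+r|I|-\sum_i\delta_i$.

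If $\sum_i\delta_i>P$, the Sard–Federer theorem places $(x_i)_{i\in I}$ in a set of Hausdorff dimension at most $r|I|-1$. This set has probability zero. It depends only on $I$, the special indices and the functions $G_i$, for which there are countably many choices. The last assertion follows from $\nu(z_i;\theta)\ge r-\delta_i$. ∎

Now take a limit solution. Realizability gives $\lambda^*\le r$. Suppose that the decoder depends on more than $r$ coordinates, and consider a sample with $\delta_i=0$. Either $|A_i|\ge r+1$, or $|A_i|=r$ and the decoder is nonconstant on $S_i$. In the second case, some derivative of order at most $D$ supported outside $A_i$ is nonzero. Every cover then has an entry of at least $1/D$ outside $A_i$.

In both cases $\nu(m_i;\theta)\ge r+1/D$. By Lemma 8, at least $n-P$ samples have $\delta_i=0$, and

$$
n\lambda^*\ge nr-P+\frac{n-P}{D}>nr.
$$

This is a contradiction. So the decoder depends on a set $J$ of at most $r$ coordinates. The samples with $\delta_i=0$ have $|A_i|\ge r$ and $A_i\subset J$. Hence $|J|=r$, and at these samples $a_{ij}=1$ for all $j\in J$. Theorem 3(c) handles the dimensions outside $J$.

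The data sets that admit a fit with at most $r-1$ nonzero rows lie in finitely many smooth images of spaces of dimension $P+n(r-1)<nr$. They therefore have probability zero. Since zeroing the rows outside $J$ preserves the fit, every row in $J$ is nonzero. Thus $J$ is the set of retained dimensions. ∎

### 6.3 How Many Flat Points Can a Polynomial Have?

The first lemma is standard Hermite interpolation on a grid.

**Lemma 9** *Arbitrary derivatives of order less than $k$ at the points of $\{1/q,2/q,\dots,1\}^s$ can be matched by a polynomial of degree at most $q(k-1)+s(q-1)$.*

*Proof.* Some polynomial matches them, by the Chinese remainder theorem. Let $\omega(t)=\prod_{l=1}^q(t-l/q)$. Expand the polynomial in the basis $\prod_j\omega(z_j)^{\beta_j}z_j^{\alpha_j}$ with $0\le\alpha_j<q$. Terms with $|\beta|\ge k$ vanish to order $k$ on the grid and may be dropped. The remaining terms have the stated degree. ∎

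Suppose that $s\le\kappa$, $n\le q^s$ and $D>sq$. Place the codes on this grid in the first $s$ coordinates. Prescribe the values $x_i$, with all derivatives of orders $1,\dots,k-1$ equal to zero, where $k=\lfloor(D-s(q-1))/q\rfloor+1$. Weight $1/k$ on each of the $s$ coordinates is a cover. For $R$ large enough, this gives

$$
\lambda^*\le\frac sk\le\frac{sq}{D-sq}.\tag{5}
$$

The converse resembles Kraft's inequality for prefix codes. For isolated critical points with equal weights it follows from Bézout's theorem. We must also allow positive-dimensional critical sets, which arise whenever a coordinate is unused.

**Lemma 10** *Let $g$ be a polynomial of degree at most $D$ in $t\ge1$ variables. Let $z_1,\dots,z_N$ be points at which $g$ takes distinct values. Let $a_i$ be a cover of $g$ at $z_i$ with all entries at most $\eta<1$. Then, with the convention $1/0=\infty$,*

$$
\sum_{i=1}^N\prod_{j=1}^t\min\Big\{1,\frac{1-\eta}{Da_{ij}}\Big\}\le1.\tag{6}
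$$

*Proof.* We use the positivity argument behind bounds on Seshadri constants [Cutkosky et al., 2001]. Work in complex projective space $\mathbb P^t$, with affine coordinates $y_1,\dots,y_t$. For a large integer $L$, put

$$
k_{ij}=\big\lfloor L\min\{D,(1-\eta)/a_{ij}\}\big\rfloor\ge1.
$$

Let $\mathcal J$ be the ideal sheaf generated near $z_i$ by the powers $(y_j-z_{ij})^{k_{ij}}$, $j=1,\dots,t$, and trivial away from these points. On the blow-up of $\mathcal J$, let $F$ be the exceptional Cartier divisor and $H$ the pullback of a hyperplane. We use three standard facts [Lazarsfeld, 2004, Sections 1.4.B, 1.6.B and 5.4].

- The divisor $-F$ has positive degree on curves contracted by the blow-up.
- For any $v$, the intersection number $(vH-F)^t$ equals $v^t$ minus the sum of the Hilbert–Samuel multiplicities of $\mathcal J$. Here that sum is $\sum_i\prod_jk_{ij}$.
- (Kleiman's theorem) A divisor with nonnegative degree on every curve of a projective variety has nonnegative top self-intersection.

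It suffices to show that $LDH-F$ has nonnegative degree on every curve. For then $\sum_i\prod_jk_{ij}\le(LD)^t$, and (6) follows as $L\to\infty$.

Contracted curves are covered by the first fact. Any other irreducible curve is the strict transform of an irreducible curve $\Gamma\subset\mathbb P^t$, of degree $e$ say. We may assume that $\Gamma$ passes through some $z_i$. For each branch $p$ of $\Gamma$ at a point $z_i$, put

$$
o_p=\min_j\,k_{ij}\,\mathrm{ord}_p(y_j-z_{ij}).
$$

The degree of $F$ on the strict transform is $\sum_po_p$. We must therefore show that $\sum_po_p\le LDe$.

Suppose first that some $\partial_lg$ does not vanish identically on $\Gamma$. On a branch $p$ at $z_i$,

$$
\mathrm{ord}_p(y_j-z_{ij})\ge\frac{o_p}{k_{ij}}\ge\frac{o_p\,a_{ij}}{L(1-\eta)}.
$$

Every monomial in the expansion of $\partial_lg$ at $z_i$ has $a_i$-weight at least $1-a_{il}\ge1-\eta$. Hence $\mathrm{ord}_p(\partial_lg)\ge o_p/L$. Bézout's theorem now gives $\sum_po_p\le L(D-1)e$.

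Suppose instead that $\nabla g$ vanishes on $\Gamma$. Then $g$ is constant on the affine part of $\Gamma$. The values $g(z_i)$ are distinct, so $\Gamma$ contains exactly one $z_i$. Choose $j$ such that $y_j$ is nonconstant on $\Gamma$. Bézout's theorem gives

$$
\sum_po_p\le k_{ij}\sum_p\mathrm{ord}_p(y_j-z_{ij})\le LDe.\qquad\blacksquare
$$

Lemma 10 also applies to a vector-valued decoder with distinct outputs. Compose it with a linear functional that separates those outputs. Every cover of the decoder is a cover of the composition.

### 6.4 Proof of Theorem 5

For large $D$ and $R$, the family contains $f^\circ(z_1,\dots,z_r)$. The Jacobian of $f^\circ$ has rank $r$ almost everywhere, so the data satisfy the hypotheses of Theorem 4. This proves (b).

For (a), let $\lambda^-$ be the infimum of the average fractional dimension over exact reconstructions by polynomials of degree at most $D$ in $\kappa-1$ variables. No bounds on coefficients or codes are imposed here.

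Suppose that a limit solution does not retain dimension $j$. Then either row $j$ of $M$ is zero, or $a_{ij}=0$ for all $i$. In the second case, each derivative $\partial^\alpha(f-x_i)$ with $a_i\cdot\alpha<1$ vanishes along the whole $z_j$-line through $m_i$, as in Section 6.1. We may therefore move every $m_{ij}$ to zero while keeping the fit and the covers. In either case, restricting the decoder to $z_j=0$ gives $\lambda^-\le\lambda^*$.

It remains to prove that $\lambda^*<\lambda^-$. Put $N_1=(D/(20\kappa))^\kappa$.

**Case 1: $n_0\le n\le N_1$.** Apply (5) with $s=\kappa$ and $q=\lceil n^{1/\kappa}\rceil$. Since $\kappa q\le D/10$,

$$
\lambda^*\le\min\Big\{\frac19,\ \frac{3\kappa\,n^{1/\kappa}}{D}\Big\}.
$$

Now take an exact reconstruction in $\kappa-1$ variables with average fractional dimension $\lambda<1/4$. At least $n/2$ samples have a cover with sum at most $2\lambda$. Applying Lemma 10 to these samples with $\eta=1/2$ gives $n/2\le\max(1,4D\lambda)^{\kappa-1}$. For $n>2$ it follows that

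$$
\lambda^-\ge\min\Big\{\frac14,\ \frac{(n/2)^{1/(\kappa-1)}}{4D}\Big\}.
$$

This exceeds $\lambda^*$ once $n\ge n_0(\kappa)$.

**Case 2: $N_1<n\le DN_1/8$.** Assume that $D\ge6\kappa$, and put

$$
q=\lfloor D/(6\kappa)\rfloor,\qquad k=2\kappa,\qquad K=\lceil D/2\rceil.
$$

Assign $\min(n,q^\kappa)\ge N_1$ samples to distinct points of the grid $\{1/q,\dots,1\}^\kappa$. Give every other sample the code $(u_i,0,\dots,0)$. Take a decoder of the form

$$
f(z)=f^\circ(z_1,\dots,z_r)+z_\kappa^K\,Q(z).
$$

The coordinate $z_\kappa$ is nonzero on the grid. At the grid point assigned to $x_i$, require $Q$ to match the derivatives of $(x_i-f^\circ)/z_\kappa^K$ of order less than $k$. Lemma 9 provides such a $Q$ with degree less than $3\kappa q\le D/2$. Thus $f$ has degree at most $D$. The interpolation can be chosen linear in the prescribed derivatives, and the data are bounded. So in both cases the coefficients are bounded in terms of $D$, $\kappa$ and $f^\circ$.

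At a grid code, $f-x_i$ vanishes to order $k$, so $\nu\le\kappa/k=1/2\le r-1/2$. At any other code, weight $1$ on $z_1,\dots,z_r$ and weight $1/K$ on $z_\kappa$ form a cover. Therefore

$$
n\lambda^*\le nr-\frac{N_1}2+\frac{2n}D\le nr-\frac{N_1}4.
$$

Lemma 8, applied to polynomials in $\kappa-1$ variables, gives almost surely

$$
n\lambda^-\ge nr-d\binom{D+\kappa-1}{\kappa-1}.
$$

The last term is $O(D^{\kappa-1})$, which is less than $N_1/4$ for large $D$. Hence $\lambda^*<\lambda^-$. ∎

### 6.5 Proof of Theorem 6

Let $s\le\kappa$ and $q\ge3$ satisfy $n\le q^s$ and $D>2sq$. Put $\eta=\sqrt{sq/(D-sq)}<1$. By (5), $\lambda^*\le\eta^2$. In a limit solution, the set $I=\{i:\sum_ja_{ij}\le\eta\}$ therefore has at least $(1-\eta)n$ elements.

Restrict the decoder to the coordinate subspace indexed by the nonzero rows of $M$. There is at least one such row, since the data are distinct. Below, $j$ ranges over these rows. Put $w_{ij}=Da_{ij}/(1-\eta)$. Lemma 10 and Jensen's inequality give

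$$
\sum_{i\in I}\sum_j\log\max(1,w_{ij})\ge|I|\log|I|.
$$

Since $\log q>1$, concavity of the logarithm gives, for $w\ge0$,

$$
\log\max(1,w)\le\frac wq+(\log q-1)\,\mathbf 1\{w>0\}.
$$

Also $D\lambda^*/q\le s(1+\eta^2)$. Combining these bounds yields

$$
\bar s\,(\log q-1)\ge(1-\eta)\log\big((1-\eta)n\big)-s\,\frac{1+\eta^2}{1-\eta}.\tag{7}
$$

For (a), take $s=\kappa$. As $D\to\infty$, the lower bound on $\bar s$ tends to $\kappa$. Since $\bar s\le\kappa$ is a multiple of $1/n$, it eventually equals $\kappa$.

For (b), take $s=\kappa$ and $q=\lceil n^{1/\kappa}\rceil$. For (c), take $q=3$ and $s=\lceil\log_3n\rceil$. In both cases $\eta\to0$, and (7) gives the claim. ∎

### 6.6 Proof of Proposition 7

The decoder $2^\kappa\max(z_1,0)$ fits the data with one dimension. Now consider

$$
f(z)=\sum_{j=1}^\kappa2^{j-1}\big[\max(z_j+\tfrac12,0)-\max(z_j-\tfrac12,0)\big],
$$

with codes in $\{-1,1\}^\kappa$. Put $L=\log(1/\gamma)$ and $\sigma_{ij}^2=1/(8L)$. The output is bounded, and it is exact except with probability at most $2\kappa\gamma$. So $\min E_\gamma\le\kappa\log L+O(1)$. Global minimizers therefore have $L^{-C}\le\sigma_{ij}\le L^C$ and mean squared errors at most $\gamma L^C$.

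Suppose that all variances outside a set $J$ of $t$ coordinates stay bounded away from zero. Each posterior density of $z_{J^c}$ is then at least $L^{-C}$ on the unit cube. By averaging, there is a value of $z_{J^c}$ at which all $n$ conditional mean squared errors are at most $\gamma L^C$. Fix this value.

The restricted decoder is affine on each cell of an arrangement of at most $2\kappa$ hyperplanes in $\mathbb R^t$. There are at most $N=\sum_{l\le t}\binom{2\kappa}{l}$ cells. For each $i$, choose a cell of posterior probability at least $1/N$.

A Gaussian variable $Y$ satisfies $\mathbb E[Y^2\mathbf 1_B]\ge c_N\,\mathbb E[Y^2]$ for every event $B$ of probability at least $1/N$. Apply this to the chosen affine piece minus $x_i$. That piece has value $x_i+o(1)$ at $m_{i,J}$, and its gradient is $O(\sqrt\gamma\,L^C)=o(1)$. The means are bounded, so for small $\gamma$ different samples must use different cells. Thus

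$$
2^\kappa\le N\le2^{2\kappa H_2(t/(2\kappa))},
$$

where $H_2$ is the binary entropy. Since $H_2(1/10)<1/2$, we conclude that $t>\kappa/5$. ∎
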